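\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Online Job Scheduling with Redundancy and Doubly Logarithmic Checkpointing:\\ Arbitrary Machine Speeds, Random Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{
\begin{abstract}
Redundant execution and checkpointing protect jobs from machines whose speeds fluctuate, but checkpoints are expensive. We ask how many a job needs. We consider $M$ multitasking machines whose speeds are arbitrary functions of time, observed as time passes. Job sizes and weights lie in $[1,P]$ and are revealed on arrival. Only the arrival times are random: they are independent and uniform, which covers Poisson traffic of unknown rate. The cost is the expected weighted flowtime accrued up to an arbitrary horizon. The benchmark is an offline scheduler that knows all future speeds and arrivals and takes at most $K$ checkpoints per job, counting completion as one. Our randomized AGE+R Algorithm is $(1+\epsilon)$-speed $\epsilon^{-O(1)}$-competitive with $\epsilon^{-O(1)}K\log\log(MP)$ checkpoints per job. At speed $O(K\log\log(MP))$, it is $O(1)$-competitive with no intermediate checkpoints. For weighted flowtime with $K=1$ and $P=M$, the double logarithm is optimal at every constant speed, even on independent, identically distributed, stationary machines. Without redundancy, $\Omega(\log M)$ checkpoints are necessary even for identical jobs. Finally, when both speeds and arrival times are adversarial, every $\sigma$-speed algorithm has competitive ratio $\Omega(M/\sigma^2)$, for $M\ge7\sigma$.
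\end{abstract}
\begin{IEEEkeywords}
Online Scheduling, Redundancy, Checkpointing, Competitive Analysis, Dual-Fitting, Lower Bounds
\end{IEEEkeywords}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{achines} in a shared cluster slow down, stall and recover without warning. A job's flowtime, the time from its arrival to its completion, therefore depends on the future of the machines on which it is placed. Clusters hedge against this uncertainty in two ways. With \emph{redundancy}, several copies of a job run on different machines \cite{mapreduce,clones}. With \emph{checkpointing}, the state of the best copy is saved so that other machines can continue from it. Redundancy consumes service capacity, and checkpointing consumes storage and network bandwidth.

Xu, de Veciana, Lau and Zhou \cite{xu} brought competitive analysis to the combination of these mechanisms, with the aim of keeping the number of checkpoints small. Their SRPT+R Algorithm is $(1+\epsilon)$-speed $O(1/\epsilon)$-competitive for arbitrary arrivals. Three features of this result leave the value of redundancy unsettled. First, the machines are stationary, and the service delivered to a set of copies is replaced by its mean. Second, the competitive ratio contains a factor linear in the peak-to-mean speed ratio $\Delta$, and its proof passes through a schedule that uses no redundancy. Third, a job may be checkpointed at every arrival and departure, which can be $\Theta(N)$ times among $N$ jobs.

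In this paper, we work with the speeds that the machines actually deliver. How many checkpoints per job does an online scheduler need to compete with a scheduler that knows these speeds in advance? And how much does redundancy reduce that number?

\subsection*{Our Results}
Throughout, $M$ is the number of machines, sizes and weights lie in $[1,P]$, and
\[
\Lambda=\log_2\log_2(16MP).
\]
Our algorithm uses multitasking, learns job sizes on arrival, and observes the past speeds of all machines.

\begin{itemize}
\item \textit{New Framework.} We allow arbitrary speed trajectories, with no stationarity, independence, peak-rate parameter or mean approximation. In exchange, arrival times are Poisson, or independent and uniform. The cost is the weighted flowtime accrued up to any given horizon. The benchmark knows the future, uses any amount of redundancy, and takes at most $K$ checkpoints per job, including the completion.

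\item \textit{New Techniques.} A job that must guess which of $M$ machines will stay fast pays a factor $\log M$. We instead let each machine choose among polylogarithmically many \emph{cohorts} of similar jobs. Redundancy inside a cohort makes it unnecessary to know which machines will deliver. We analyze the resulting prices by dual fitting, using a queueing inequality that allows them to depend arbitrarily on the arrivals.

\item \textit{New Results.} AGE+R is $(1+\epsilon)$-speed $\epsilon^{-O(1)}$-competitive with $\epsilon^{-O(1)}K\Lambda$ checkpoints per job. It is also $O(K\Lambda)$-speed $O(1)$-competitive with no intermediate checkpoints (Theorem~\ref{thm:upper}). Against $K=1$, constant speed and constant ratio require $\Omega(\log\log M)$ checkpoints on weighted instances with $P=M$. Without redundancy, they require $\Omega(\log M)$ checkpoints on instances with identical jobs (Theorem~\ref{thm:lower}). Redundancy thus reduces the number of checkpoints exponentially. Some assumption on the arrival times is necessary (Theorem~\ref{thm:adv}).
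\end{itemize}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:alg} presents and analyzes AGE+R. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:related}

For machines of fixed speed, resource augmentation \cite{kp} gives $(1+\epsilon)$-speed constant-competitive flowtime algorithms in broad settings. These include unrelated machines \cite{cgkm,agk,selfish} and jobs with speedup curves \cite{laps}. Unknown machine speeds are studied in \cite{lmr}, a single unreliable machine in \cite{universal}, and limited numbers of preemptions in \cite{bil}. These three papers concern completion times rather than flowtimes. Queueing analyses of redundancy, such as \cite{gardner,gao}, study response time or stability under stochastic models of service.

The closest work on flowtime is \cite{xu}, from which we take the problem and the mechanisms of redundancy, checkpointing and multitasking. Our theorem does not contain theirs, since they allow arbitrary arrival times. We also bound the number of checkpoints directly, whereas they restrict the times at which checkpoints occur.

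The closest work on unpredictable machines is by Awerbuch, Azar, Fiat and Leighton \cite{aafl}. They show how a job can commit to a workstation that will remain available, at the price of a logarithmic factor in the required availability. Their goal is to get jobs completed, and they do not bound flowtime competitively. Our algorithm uses their idea of committing with a probability that grows exponentially in the service observed. Keeping a small floor under every weight is an idea from expert tracking \cite{hw}.

In wireless scheduling, queue bounds are known under arbitrarily varying rates \cite{neely,hgh}. These models place no limit on moving work, and the bounds are not ratios to the optimal delay. Our priorities are a form of the delay-based MaxWeight rule \cite{andrews}. Our use of machine prices follows the dual-fitting method of \cite{agk}, and Lemma~\ref{lem:queue} adapts the classical rate-conservation proof of the Pollaczek--Khinchine formula \cite{bb}.

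\section{System Model}\label{sec:model}

There are $M$ machines and $N$ jobs. Machine $i$ has a measurable, locally bounded speed $s_i(t)\ge0$, and we write $S_i(t,t')=\int_t^{t'}s_i(\tau)\,d\tau$. Job $j$ has arrival time $a_j$, size $p_j\in[1,P]$ and weight $w_j\in[1,P]$. Costs are counted up to a horizon $H$.

\begin{assumption}\label{as:random}
The horizon, speeds, sizes and weights are fixed arbitrarily. The arrival times are then drawn independently and uniformly from $[0,H]$.
\end{assumption}

\begin{remark}
Suppose jobs arrive as a Poisson process with i.i.d.\ size--weight pairs, and the speeds form any random process independent of the jobs. Conditioning on the speeds and on the unordered collection of jobs arriving in $[0,H]$ gives Assumption~\ref{as:random}. Our upper bound therefore holds in this setting for every $H$.
\end{remark}

\subsection{Job processing in a Multitasking Cluster}
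A machine may divide itself among copies of jobs, with shares summing to at most one. Under speed augmentation $\sigma$, a copy with share $x$ on machine $i$ advances at rate $\sigma x s_i(t)$. A copy never leaves its machine, but it can be launched, paused, resumed or cancelled freely. A \emph{checkpoint} saves the progress of one copy. Each new copy starts from zero or from a saved checkpoint. Job $j$ completes at the first time $C_j$ at which a copy reaches $p_j$.

We count the completion as a checkpoint. A budget of one checkpoint therefore means that no state is ever transferred. A \emph{$K$-route} is a collection of at most $K$ disjoint time intervals, each labelled with one machine. Suppose a job completes with at most $K$ checkpoints. Tracing its finishing copy back through the checkpoints shows that it received $p_j$ units of work along a single $K$-route.

\subsection{Competitive Performance Metrics}
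Let $F_j=\min\{C_j,H\}-a_j$. The cost of a schedule is $\sum_jw_jF_j$, which is the integral over $[0,H]$ of the weight of the unfinished jobs.

An online algorithm knows $M$, $P$ and $K$. It learns $p_j$ and $w_j$ at time $a_j$, and at time $t$ it knows the speeds of all machines up to $t$. An offline policy knows the whole input. Let $\OPT_K$ be the infimum of the expected cost over offline policies with $\sigma=1$ and at most $K$ checkpoints per job.

\begin{definition}
An online algorithm is $\sigma$-speed $\chi$-competitive if, with speed augmentation $\sigma$, its expected cost is at most $\chi\cdot\OPT_K$ on every instance.
\end{definition}

\section{Algorithm Design under Arbitrary Machine Speeds}\label{sec:alg}

AGE+R groups similar jobs into cohorts and gives every active cohort a small free allowance on every machine. A cohort builds up a claim on each machine that delivers work to it. Machines honor claims in order of weighted age per unit of size. This produces a fractional \emph{plan}, which is executed by randomly placed copies.

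\subsection{AGE+R Algorithm and the performance guarantee}

Let $1/\epsilon$ be a sufficiently large integer, and put $\ell=\epsilon^{-5}$ and $L=(1+2\epsilon)\ell$. Each machine is divided into $L$ \emph{lanes} of speed $\hat s_i(t)=\sigma s_i(t)/L$. Given a parameter $\delta$, define
\begin{equation}\label{eq:par}
\Gamma=\frac{72MP}{\epsilon\delta},\qquad
\frac1\theta=(1+\log_2P)(1+\log_2\Gamma)\big(2+\log_{1+\epsilon}(6P)\big),\qquad
r=K\big\lceil2+\ln(1+\ell/\theta)\big\rceil .
\end{equation}
We use two settings of the remaining parameters:
\begin{itemize}
\item[(a)] $\nu=\epsilon^2/L$, $\delta=\epsilon^2\nu$ and $\sigma=1+C\epsilon$, for a large absolute constant $C$;
\item[(b)] $\epsilon$ is a small absolute constant, $\delta=\epsilon^2$, $\nu=4r$ and $\sigma=L\nu/\epsilon^2$.
\end{itemize}
In both settings, $\delta\le\epsilon$, $\sigma\ge L\nu/\epsilon^2$ and $r=O(K(\Lambda+\log(1/\epsilon)))$.

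\subsubsection{Epochs and cohorts}
A dyadic interval has the form $[n2^k,(n+1)2^k)$ with $n,k\in\mathbb Z$. The maximal dyadic intervals $J$ satisfying $|J|\le\delta(\min J-a_j)$ partition $(a_j,\infty)$. Let $d_j\in(0,\infty]$ be the least $d$ with $\sum_iS_i(a_j,a_j+d)\ge p_j$. The \emph{epochs} of job $j$ are the intervals of this partition that start at or after $a_j+d_j$. If $u=\min J-a_j$ is the job's age at the start of an epoch $J$, maximality gives
\begin{equation}\label{eq:epoch}
\delta u/3\le|J|\le\delta u .
\end{equation}

A job \emph{enters} an epoch if it is unfinished when the epoch starts. Its \emph{class} is the integer $c$ with $2^c\le p_j<2^{c+1}$. Its \emph{bid} in the epoch is the largest integer power $b$ of $1+\epsilon$ with $b\le w_ju/p_j$. The jobs that enter with the same label $e=(J_e,c_e,b_e)$ form a \emph{cohort}. Let $n_e$ be their number, and let
\[
\rho_e=\nu2^{c_e}/r
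\]
be the cohort's \emph{piece size}. Membership is fixed throughout $J_e$, even if some members complete. Empty cohorts are ignored.

A cohort is initially \emph{waiting}. It becomes \emph{active} as soon as no waiting or active cohort of its class has an epoch longer than $\Gamma|J_e|$. It then runs in consecutive \emph{rounds}. It retires after completing $r$ rounds or at the end of $J_e$, whichever comes first.

\subsubsection{The plan}
An active cohort $e$ has a \emph{claim} $z_{ei}(t)$ on each machine $i$, initially zero. Sort the active cohorts by decreasing bid, breaking ties by a fixed rule. Machine $i$ admits claims up to a total of $\ell$:
\[
\alpha_{ei}(t)=\min\Big\{z_{ei}(t),\ \Big(\ell-\sum_{e'\text{ before }e}z_{e'i}(t)\Big)^+\Big\}.
\]
Let $o_{ei}(t)$ be the integral of $\hat s_i$ since the current round of $e$ began. The plan credits pieces to $e$ at rate $v_{ei}$, and claims grow with this credit:
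\begin{equation}\label{eq:plan}
v_{ei}(t)=\Big(\alpha_{ei}(t)+\theta\,\one\{o_{ei}(t)\ge\rho_e\}\Big)\frac{\hat s_i(t)}{\rho_e},
\qquad \frac{dz_{ei}}{dt}=\epsilon\,v_{ei}(t).
\end{equation}
A round is complete when the integral of $\sum_iv_{ei}$ over it reaches $\epsilon n_e$. All claims of $e$ are then halved. The end of the epoch may cut the last round short.

Only finitely many epochs and rounds begin in any bounded interval. Between these events, the right side of \eqref{eq:plan} is measurable in $t$ and Lipschitz in the claims. Hence the plan is well defined.

\subsubsection{The execution}
Fix a round of cohort $e$. A \emph{position} $x\in[-\theta,\ell]$ is \emph{open} on machine $i$ at time $t$ if $x\le\alpha_{ei}(t)$. Let $o_{ei}(x,t)$ be the integral of $\hat s_i$ over the times in this round, up to $t$, at which $x$ was open.

Each member of the cohort draws an independent Poisson process of triples $(i,k,x)$, with intensity $dx/n_e$ for every machine $i$ and integer $k\ge0$. Each triple is a copy of the job on machine $i$, starting from its latest checkpoint. The copy requests a lane whenever
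\begin{equation}\label{eq:request}
x\text{ is open}\quad\text{and}\quad k\rho_e\le o_{ei}(x,t)<(k+1)\rho_e .
\end{equation}
It therefore requests at most $\rho_e$ units of service. We call it \emph{full} if it has requested all $\rho_e$ units by the end of the round. We call it \emph{free} if $x\le0$, and \emph{paid} otherwise.

Fix a total order $\prec$ on labels in which earlier epoch ends come first. Each machine serves its first $L$ requests in the order $\prec$, breaking ties within a cohort by position. At the end of a round, a job's \emph{gain} is the largest service received by one of its copies if that service is at least $\rho_e/2$, and zero otherwise. If the gain is positive, that copy is checkpointed. All copies are then cancelled.

A completed job takes no further checkpoints. It does keep issuing dummy requests until its cohort retires, and we record gains for it as though it were still running.

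\begin{algorithm}[h]
\caption{AGE+R Algorithm}
When epochs start, group the entering jobs into cohorts by epoch, class and bid\;
Activate a waiting cohort $e$ once its class has no waiting or active cohort with an epoch longer than $\Gamma|J_e|$\;
\ForEach{active cohort $e$, concurrently, until $r$ rounds are complete or $J_e$ ends}{
Draw new copies for every member\;
Until the round ends, update the claims by \eqref{eq:plan} and request lanes by \eqref{eq:request}\;
Checkpoint each unfinished member whose gain is positive\;
Cancel all copies and halve all claims\;}
At all times, each machine serves its first $L$ requests in the order $\prec$\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{as:random}, for every integer $K\ge1$, the following hold against $\OPT_K$.
\begin{itemize}
\item[(a)] For every $\epsilon\in(0,1/2]$, AGE+R is $(1+\epsilon)$-speed $\epsilon^{-O(1)}$-competitive, and never takes more than $\epsilon^{-O(1)}K\Lambda$ checkpoints of any job.
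\item[(b)] With speed $O(K\Lambda)$, AGE+R is $O(1)$-competitive and takes no checkpoint before a job's completion.
\end{itemize}
\end{theorem}

The $\epsilon$ of part (a) is a constant multiple of the parameter $\epsilon$ used above.

\subsection{Proof of Theorem~\ref{thm:upper}}

We first show that the execution realizes nearly all of the planned work. This bounds the total price of machine capacity by about $1/\sigma$ times the algorithm's cost. We then show that a job which receives little planned work faces high prices on every route. Random arrivals turn this into a lower bound on the total price, and the two bounds together prove the theorem.

\subsubsection{From the plan to the execution}

\begin{lemma}\label{lem:count}
At most $1/\theta$ cohorts are active at any time.
\end{lemma}
\begin{proof}
Suppose $e$ and $e'$ have the same class, are both active at $t$, and satisfy $|J_{e'}|>\Gamma|J_e|$. Since the epochs are dyadic, $J_e\subset J_{e'}$. Thus $e'$ has been waiting or active since $J_e$ began, and $e$ could not have become active. Each class therefore has at most $1+\log_2\Gamma$ epochs with active cohorts.

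For a given epoch and class, \eqref{eq:epoch} confines $w_ju/p_j$ to a range of ratio $6P$. This leaves at most $2+\log_{1+\epsilon}(6P)$ bids. There are at most $1+\log_2P$ classes.
\end{proof}

Give each label an independent \emph{seed}, from which all its Poisson processes are generated. The order $\prec$ prevents a cohort's seed from influencing the plan during its own epoch.

\begin{lemma}\label{lem:indep}
Fix the arrival times. The plan on $[0,t]$, including the membership of cohorts that start by $t$, is a function of the seeds of labels whose epochs end by $t$.
\end{lemma}
\begin{proof}
The plan on $[0,t]$ is determined by the speeds and these memberships. The memberships are determined by the service received in epochs that end by $t$. It therefore suffices to show that the service received by the copies of $e$ is a function of the seeds of labels $e'\preceq e$.

We use induction along $\prec$, over the labels that the given jobs could receive. Only finitely many of these precede any given one. Before $J_e$ ends, the plan depends only on service received in epochs that end strictly earlier. By induction, it is a function of the seeds of labels preceding $e$. Whether a request of $e$ is served depends only on requests of labels $e'\preceq e$. These requests are determined by the plan and by those labels' seeds.
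\end{proof}

Let $V_e=\int\sum_iv_{ei}(t)\,dt$ be the total credit of $e$. Let $G_e$ be the sum of its members' gains over all rounds.

\begin{lemma}\label{lem:gain}
For every label $e$,
\[
\E[G_e]\ge\rho_e\,\E\big[(1-3\epsilon)V_e-4\epsilon^3rn_e\big].
\]
\end{lemma}
\begin{proof}
Fix the arrival times. For one round, let $W\le\epsilon n_e$ be its credit, and let $Y=\sum_iz_{ei}$ at its end, before halving. All quantities are zero for a round that does not occur.

\emph{Full copies.} Evaluate the counters $o$ at the end of the round. The set of full triples has measure
\[
\Phi=\sum_i\int_{-\theta}^{\ell}\big\lfloor o_{ei}(x)/\rho_e\big\rfloor\,dx .
\]
On machine $i$, the free positions contribute at least $\theta(o_{ei}-\rho_e)^+/\rho_e$, which is their credit in \eqref{eq:plan}. The paid positions that were ever open have measure at most $z_{ei}$, and rounding down loses at most one at each. Hence $\Phi\ge W-Y$.

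By Lemma~\ref{lem:indep}, the plan throughout $J_e$ is independent of the seed of $e$. Given this plan, the expected number of members with a full copy is
\begin{equation}\label{eq:full}
n_e\big(1-\exp(-\Phi/n_e)\big)\ge(1-\epsilon)(W-Y),
\end{equation}
because $W-Y\le\epsilon n_e$. A member with a full copy gains at least $\rho_e$ minus twice the service denied to that copy.

\emph{Denied service.} Condition on the plan up to a time $t$. By Lemma~\ref{lem:indep}, it is independent of the seeds of all cohorts active at $t$. The requests at machine $i$ therefore form a Poisson process, whose total mean is at most $\ell+1$ by Lemma~\ref{lem:count}. A request is denied only if there are at least $L$ others. By Chebyshev's inequality, a Poisson variable of mean at most $\ell+1$ reaches $L$ with probability at most
\[
\frac{\ell+1}{(2\epsilon\ell-1)^2}\le\frac1{\epsilon^2\ell}=\epsilon^3 .
\]
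Conditional on a Poisson process having a point at a given place, its other points retain their original law (the Mecke formula \cite{lp}). Integrating over $t$, the expected service denied to all paid copies in the round is at most $\epsilon^3\rho_e\E[W]$.

For the free copies, we track just one per member. Order a member's free copies by the time at which they would become full if the round never ended. Break ties by $(i,x)$, and ignore copies that would never become full. Call the first one the \emph{leader}. If any free copy is full, so is the leader. The order depends only on the speeds and the starting time of the round. Given the plan up to $t$ and the leader, the other points form a Poisson process of no larger intensity. Thus each request of the leader is denied with probability at most $\epsilon^3$. Given that the round occurs, the leader's expected denied service is at most $\epsilon^3\rho_e$.

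Since $W\le n_e$, denials reduce the expected total gain over all rounds by at most $4\epsilon^3r\rho_e\E[n_e]$. Finally, consecutive rounds satisfy $Y_{k}=Y_{k-1}/2+\epsilon W_k$ with $Y_0=0$, so $\sum_kY_k\le2\epsilon V_e$. Summing \eqref{eq:full} over the rounds proves the lemma.
\end{proof}

From now on, sums over $e$ include only epochs that start before $H$. Define
\[
A=\E\sum_jw_jF_j,\qquad U=\E\sum_eb_e\rho_eV_e .
\]
Here $A$ is the expected cost of AGE+R, and it is finite because $F_j\le H$. The epochs that job $j$ enters before $H$ have total length at most $2F_j$. By \eqref{eq:epoch},
\begin{equation}\label{eq:Q}
\E\sum_eb_e2^{c_e}n_e\le 6A/\delta .
\end{equation}
In these epochs, job $j$ bids at most $w_jF_j/p_j$. Its gains before the last of them total less than $p_j$, and its gains in the last total at most $r\rho_e\le\nu p_j$. Hence $\E\sum_eb_eG_e\le(1+\nu)A$. Combining this with Lemma~\ref{lem:gain} and \eqref{eq:Q} gives
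\begin{equation}\label{eq:U}
(1-3\epsilon)U\le\big(1+\nu+24\epsilon^3\nu/\delta\big)A .
\end{equation}

\subsubsection{Setting of dual variables}
Let the \emph{price} $\beta_i(t)$ be the largest $b$ such that the active cohorts with bids at least $b$ have total claim at least $\ell$ on machine $i$. Set $\beta_i(t)=0$ if there is no such $b$. The admission rule gives
\begin{equation}\label{eq:rev}
\sum_eb_e\alpha_{ei}(t)\ge\ell\beta_i(t).
\end{equation}
Call a pair $(i,t)$ \emph{cheap} for $e$ if $e$ is active at $t$ and $\beta_i(t)<b_e$.

\begin{lemma}\label{lem:cheap}
Along any $K$-route, the integral of $s_i(t)$ over the pairs that are cheap for $e$ is at most $3\epsilon\,2^{c_e}$.
\end{lemma}
\begin{proof}
Let $\lambda=\ln(1+\ell/\theta)$. Consider one interval of the route, on machine $i$, that meets $k$ rounds of $e$. The quantity $\ln(\min\{z_{ei},\ell\}+\theta)$ has range of length $\lambda$. It never decreases within a round, and it falls by at most $\ln2$ between rounds.

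At a cheap pair, $\alpha_{ei}=z_{ei}<\ell$. Apart from the first $\rho_e$ units of lane service in each round, \eqref{eq:plan} then makes the quantity grow at rate $\epsilon\hat s_i/\rho_e$. The cheap lane service in the interval is therefore at most
\[
k\rho_e+(\rho_e/\epsilon)(\lambda+k\ln2)\le(\rho_e/\epsilon)(\lambda+2k).
\]
The intervals are disjoint in time, so their values of $k$ sum to at most $r+K$. Since $r\ge K(\lambda+2)$, the total is at most $3r\rho_e/\epsilon=3\nu2^{c_e}/\epsilon$. Multiply by $L/\sigma\le\epsilon^2/\nu$ to pass from $\hat s_i$ to $s_i$.
\end{proof}

To account for waiting cohorts, we raise the prices slightly:
\[
\bar\beta_i(t)=\beta_i(t)+\frac{12P}{\Gamma}\sum_eb_e\,\one\{(i,t)\text{ is cheap for }e\}.
\]
Suppose $e$ is waiting at time $t<H$. A cohort $e'$ with the longest epoch among the waiting or active cohorts of its class is active, and $|J_{e'}|>\Gamma|J_e|$. By \eqref{eq:epoch},
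\[
b_e\le\frac{3P|J_e|}{\delta2^{c_e}},\qquad b_{e'}\ge\frac{|J_{e'}|}{4\delta2^{c_e}},
\]
so $b_e\le(12P/\Gamma)b_{e'}\le b_{e'}$. Whether or not $(i,t)$ is cheap for $e'$, it follows that
\begin{equation}\label{eq:wait}
\bar\beta_i(t)\ge b_e\qquad\text{for every machine $i$, whenever $e$ is waiting at $t$.}
\end{equation}

Apply Lemma~\ref{lem:cheap} to each machine separately, and use \eqref{eq:Q} and \eqref{eq:rev}. The expected total price satisfies
\begin{equation}\label{eq:Pi}
\Pi:=\E\sum_i\int_0^H\bar\beta_i(t)s_i(t)\,dt
\le\frac{L}{\sigma\ell}U+\frac{12PM}{\Gamma}\cdot\frac{6A}{\delta}
=\frac{1+2\epsilon}{\sigma}U+\epsilon A .
\end{equation}

\subsubsection{Weak duality under random arrivals}
The prices depend on the arrival times in a complicated way. The next lemma, proved in the Appendix, controls all price levels at once, so this dependence does not matter.

\begin{lemma}\label{lem:queue}
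Let $X_1,\dots,X_N$ be independent, with $X_j$ uniform on $[0,T_j]$. If $q_j\ge0$ and $\sum_jq_j/T_j\le1$, then
\[
\E\sup_{\psi\ge0}\Big(\sum_jq_j\one\{X_j\le\psi\}-(1+\epsilon)\psi\Big)\le\frac1{2\epsilon}\sum_j\frac{q_j^2}{T_j}.
\]
\end{lemma}

Put $\gamma_j=w_j/p_j$. Given price functions $\psi_i(t)\ge0$, call an epoch $J\subset[0,H]$ of job $j$ \emph{blocked} if the following holds. Along every $K$-route inside $J$, the integral of $s_i(t)$ over the pairs with $\psi_i(t)<\gamma_j(t-a_j)$ is at most $3\epsilon p_j$.

\begin{lemma}\label{lem:dual}
Let the prices $\psi$, and a collection $\mathcal B_j$ of blocked epochs for each job $j$, depend arbitrarily on the arrival times and the seeds. Put $A_{\rm b}=\E\sum_jw_j\sum_{J\in\mathcal B_j}|J|$. Then
\[
(1-3\epsilon)(1-\epsilon)A_{\rm b}\le(1+\epsilon)\,\E\sum_i\int_0^H\psi_i(t)s_i(t)\,dt+\frac{7}{\epsilon\delta}\OPT_K .
\]
\end{lemma}
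\begin{proof}
Run any offline policy with at most $K$ checkpoints per job on an independent sample $a^*$ of the arrival times. Let $F_j^*$ be its flowtimes and $A^*$ its expected cost. If it completes $j$ by time $H$, let $x^*_{ij}(t)$ be the share that $j$ uses on its finishing route. Otherwise set $x^*_{ij}=0$. Define the deterministic functions
\[
y_{ij}(t)=H\,\E[x^*_{ij}(t)]=\int_0^t\E[x^*_{ij}(t)\mid a_j^*=a]\,da .
\]
Machine capacity gives $\sum_jy_{ij}(t)\le H$. The integrand lies in $[0,1]$, so for a given integral its moment about $t$ is smallest when it equals one on $[t-y_{ij}(t),t]$. Thus
\begin{equation}\label{eq:moment}
y_{ij}(t)^2\le2H\,\E[(t-a_j^*)x^*_{ij}(t)] .
\end{equation}
Using the actual arrival times, define
\[
Z_i(t)=\sum_j\gamma_jy_{ij}(t)\,\one\{0\le\gamma_j(t-a_j)\le\psi_i(t)\},\qquad
Z=\sum_i\int_0^HZ_i(t)s_i(t)\,dt .
\]

\emph{Upper bound on $\E Z$.} Fix $(i,t)$. Apply Lemma~\ref{lem:queue} with $T_j=\gamma_jH$, $q_j=\gamma_jy_{ij}(t)$ and $X_j=\gamma_j((t-a_j)\bmod H)$. Together with \eqref{eq:moment}, it gives
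\[
\E Z_i(t)\le(1+\epsilon)\E\psi_i(t)+\frac1\epsilon\sum_j\gamma_j\E[(t-a_j^*)x^*_{ij}(t)] .
\]
The route of $j$ carries at most $p_j$ units of work, all at ages at most $F_j^*$. Therefore
\begin{equation}\label{eq:Zup}
\E Z\le(1+\epsilon)\,\E\sum_i\int_0^H\psi_is_i\,dt+A^*/\epsilon .
\end{equation}

\emph{Lower bound on $\E Z$.} Fix the actual arrivals and seeds, and an epoch $J\in\mathcal B_j$. Suppose $a_j^*$ lies in the first $1-\epsilon$ fraction of $J$ and $F_j^*<\epsilon|J|$. Then the offline policy completes $j$ along a $K$-route inside $J$. Since $J$ is blocked, at least $(1-3\epsilon)p_j$ of that work is done where $\gamma_j(t-a_j)\le\psi_i(t)$. Integrating over the value $a$ of $a_j^*$, job $j$ contributes to $Z$ during $J$ at least
\[
(1-3\epsilon)\,w_j\Big((1-\epsilon)|J|-\int_J\Pr\big(F_j^*\ge\epsilon|J|\ \big|\ a_j^*=a\big)\,da\Big).
\]
For $a\in J$, \eqref{eq:epoch} gives $|J|\ge\delta(a-a_j)/6$. The epochs of $j$ are disjoint, so the subtracted integrals sum to at most
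\[
\int_{a_j}^H\Pr\big(F_j^*\ge\epsilon\delta(a-a_j)/6\ \big|\ a_j^*=a\big)\,da .
\]
Average over the uniform time $a_j$ and exchange the integrals. The result is at most $6\E[F_j^*]/(\epsilon\delta)$. Hence
\[
\E Z\ge(1-3\epsilon)(1-\epsilon)A_{\rm b}-6A^*/(\epsilon\delta).
\]
Compare this with \eqref{eq:Zup} and take the infimum over offline policies.
\end{proof}

\subsubsection{Performance bound}
Take $\psi=(1+\epsilon)^2\bar\beta$. Call a cohort \emph{rich} if it completes $r$ rounds, and \emph{poor} otherwise. We split the time that a job spends in the system before $H$ into four parts.

\emph{Before the first epoch.} No schedule without augmentation finishes $j$ before $a_j+d_j$, and the first epoch starts by $a_j+2d_j$. This part has expected cost at most $2\OPT_K$.

\emph{An epoch that crosses $H$.} A job enters at most one, and its length is at most $\delta F_j$. This part has expected cost at most $\delta A$.

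\emph{Epochs in rich cohorts.} A member of $e$ has $w_j|J_e|\le4\delta b_e2^{c_e}$. A rich cohort has $\rho_eV_e=\epsilon\nu2^{c_e}n_e$. This part has expected cost at most $4\delta U/(\epsilon\nu)$.

\emph{Epochs inside $[0,H]$ in poor cohorts.} These epochs are blocked. Indeed, a member $j$ satisfies $\gamma_j(t-a_j)\le(1+\epsilon)^2b_e$ throughout $J_e$. If $\psi_i(t)<\gamma_j(t-a_j)$, then $\bar\beta_i(t)<b_e$, so $e$ is not waiting by \eqref{eq:wait}. A poor cohort does not retire early, so $e$ is active and $(i,t)$ is cheap for it. Lemma~\ref{lem:cheap} now shows that $J_e$ is blocked.

Apply Lemma~\ref{lem:dual} to the last part and add the four bounds:
\begin{equation}\label{eq:final}
A\le\delta A+\frac{4\delta}{\epsilon\nu}U+\frac{(1+\epsilon)^3}{(1-3\epsilon)(1-\epsilon)}\,\Pi+O\Big(\frac1{\epsilon\delta}\Big)\OPT_K .
\end{equation}

In setting (a), \eqref{eq:U} gives $U\le(1+O(\epsilon))A$. By \eqref{eq:Pi} and \eqref{eq:final},
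\[
A\le(1/\sigma+C'\epsilon)A+O\big(1/(\epsilon\delta)\big)\OPT_K
\]
for an absolute constant $C'$ independent of $C$. Take $C=2C'+2$ and $\epsilon\le1/C$. The coefficient of $A$ is then at most $1-\epsilon$, so $A=O(\epsilon^{-11})\OPT_K$. Each intermediate checkpoint advances the job by at least $\rho_e/2>\nu p_j/(4r)$. A job therefore has at most $1+4r/\nu=\epsilon^{-O(1)}K\Lambda$ checkpoints. Rescaling $\epsilon$ proves part (a).

In setting (b), \eqref{eq:U} gives $U\le2\nu A$, and \eqref{eq:Pi} gives $\Pi=O(\epsilon)A$. Then \eqref{eq:final} reads $A\le O(\epsilon)A+O(\epsilon^{-3})\OPT_K$, so $A=O(\OPT_K)$ for a small constant $\epsilon$. The speed is $O(r)=O(K\Lambda)$. Finally, $\rho_e/2=2^{c_e+1}>p_j$, so any copy that qualifies for a checkpoint has already completed its job. This proves part (b). \qed

\section{Lower Bounds for Online Scheduling}\label{sec:lower}

\subsection{The number of checkpoints and the value of redundancy}
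Our lower bounds on checkpoints use independent, identically distributed, stationary machines, as permitted by the model of \cite{xu}. Expectations now include the speeds, and the algorithm may know their distribution. An algorithm is \emph{non-redundant} if it runs each job on at most one machine at any time.

\begin{theorem}\label{thm:lower}
For every $\sigma\ge1$ there is an $\eta>0$ such that each of the following holds for infinitely many $M$. In both, the machines are i.i.d.\ stationary on--off processes and the arrival times are independent and uniform.
\begin{itemize}
\item[(a)] There is a weighted instance with $P=M$ on which every $\sigma$-speed online algorithm with at most $\eta\log\log M$ checkpoints per job has expected cost at least $(\log M)^\eta\,\OPT_1$.
\item[(b)] There is an instance with identical jobs on which every non-redundant $\sigma$-speed online algorithm with at most $m$ checkpoints per job has expected cost at least $\eta M^{\eta/m}\,\OPT_1$.
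\end{itemize}
\end{theorem}

\begin{remark}
Theorem~\ref{thm:upper} holds for every realization of the speeds. On both instances, AGE+R therefore achieves a constant ratio at any fixed speed above one with $O(\log\log M)$ checkpoints per job.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:lower}}

\subsubsection{The instance}
Let $h$ be a large integer. Let $\xi\in\{0,\dots,h\}$ satisfy $\Pr(\xi\ge k)=2^{1-k-h}$ for $1\le k\le h$. Put $\pi=\Pr(\xi=h)$ and $f=\E[\xi]/h$, so that $h2^{-h}\le\pi/f\le2h2^{-h}$. Use $R=\lfloor2^{h-2}/h\rfloor$ levels for part (a), and $R=1$ for part (b). In both cases $R\pi/f\le1/2$, and in the first case $R\pi/f\ge1/8$. Set
\[
B=\lceil2^hf^{-R}\rceil,\qquad T_c=(hB)^c,\qquad H=2^hT_R,\qquad M=8H(h4^h)^R .
\]

For $1\le c\le R$, a level-$c$ \emph{period} has length $T_c$. It consists of $h$ \emph{steps}, each made of $B$ periods of level $c-1$. A level-$0$ period is a unit interval. Each machine's nested grid of periods has an independent offset, uniform in $[0,T_R)$.

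In each period of each level $c\ge1$, a machine draws an independent copy of $\xi$. It is \emph{on at level $c$} during the first $\xi$ steps of that period. Its speed is one when it is on at every level, and zero otherwise. The machines are i.i.d.\ and stationary, with mean speed $f^R$.

There are $R$ types of jobs. Type $c$ has size $p_c=T_cf^{c-1}/4$ and weight $p_c/T_c$. It has $n_cH/T_c$ jobs, where
\[
n_c=M\pi f^{R-c}/8 .
\]
Since $h4^h\pi$ and $h4^hf$ are positive integers, $n_c$ is an integer and $n_c\ge H$. The total size of all jobs is
\begin{equation}\label{eq:vol}
V=RMH\pi f^{R-1}/32 .
\end{equation}
The sizes lie in $[1,M]$, and so do the weights after multiplication by a common factor. For part (a), $R\le\log_2M=O(hR^2)$, so $h=\Theta(\log\log M)$. For part (b), $h=\Theta(\log M)$.

\subsubsection{An upper bound on the offline cost}
Call a period \emph{complete} if $\xi=h$. In a complete level-$c$ period, reserve for type $c$ the instants at which the machine has speed one and none of its current periods at levels $1,\dots,c-1$ is complete. Reservations for different types are disjoint. Call the period \emph{usable} if its reservation has length at least $p_c$.

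Each machine starts one level-$c$ period in any half-open window of length $T_c$. With probability $\pi f^{R-c}$, this period is complete and the machine is on at all higher levels throughout it. Given this event, the reservation length is a sum of $hB$ independent terms in $[0,T_{c-1}]$. Its mean is
\[
T_c(f-\pi)^{c-1}\ge T_cf^{c-1}/2=2p_c .
\]
By Chebyshev's inequality, it is less than $p_c$ with probability at most $8/(hBf^{c-1})\le1/2$. The number of usable periods starting in the window is therefore binomial with mean at least $4n_c$.

Divide time into windows of length $T_c$. The offline policy assigns the type-$c$ jobs arriving in a window to distinct usable periods starting in the next window, as far as possible. An assigned job completes on one machine within $3T_c$ of its arrival. A job is left unassigned only if at least $2n_c$ other jobs of its type arrive in its window, or fewer than $2n_c$ periods are usable. By Chebyshev's inequality, this has probability at most $2/n_c\le2/H$. The expected flowtime is thus at most $3T_c+2\le4T_c$, and
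\begin{equation}\label{eq:optlow}
\OPT_1\le4V .
\end{equation}

\subsubsection{A lower bound on the online cost}
Suppose the algorithm takes at most $m$ checkpoints per job. Let $k=\lfloor h/(32\sigma m)\rfloor$ and $0<D\le2^{h/2}$. Call a type-$c$ job \emph{quick} if it completes by time $H$ and within $DT_c$ of its arrival. Call $(i,t)$ \emph{promising} for type $c$ if
\[
S_i(t,t+DT_c)>p_c/(2\sigma m).
\]
Consider one interval of a quick job's finishing route. From its first non-promising instant onward, it delivers at most $p_c/(2m)$ units of work. There are at most $m$ intervals, so a quick job receives at least $p_c/2$ units at promising pairs.

Reveal to the algorithm all offsets, all arrivals, and the on--off states at every level up to time $t$. We claim that the conditional probability that $(i,t)$ is promising for type $c$ is at most
\begin{equation}\label{eq:phi}
\varphi=2^{-k}+(D+2)2^{-h}.
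\end{equation}
This is trivial for $k=0$. Otherwise put $\mu=kT_cf^{c-1}/h$, so that $2^hT_{c-1}\le\mu$ and $4\mu\le p_c/(2\sigma m)$. A promising pair requires one of three events.
\begin{itemize}
\item The current level-$c$ period is still on $k$ steps later. This has probability at most $2^{-k}$.
\item One of the next $\lceil D\rceil$ level-$c$ periods has $\xi>0$. This has probability at most $(D+1)2^{-h}$.
\item Within $[t,t+kT_c/h]$, all levels below $c$ are simultaneously on for more than $4\mu$ time. The current level-$(c-1)$ period contributes at most $\mu$. The next $kB$ periods contribute independent terms in $[0,T_{c-1}]$ with total mean $\mu$. By Chebyshev's inequality, this event has probability at most $2^{-h}$.
\end{itemize}
This proves \eqref{eq:phi}. The algorithm chooses its shares at time $t$ from the revealed information and its own coins. In expectation, at most a fraction $\varphi$ of the work that it performs is therefore done at promising pairs.

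For part (a), take $D=2^{h/2}$. If $\eta$ is small enough in terms of $\sigma$ and $h$ is large, then $\varphi\le1/(2048\sigma)$. The expected total size of quick jobs is at most $2\sigma\varphi MHf^R$. By \eqref{eq:vol}, $V\ge MHf^R/256$, so this is at most $V/4$.

For part (b), take $D=2^k/(64\sigma)$. Since $k\le h/32$, we have $\varphi\le2^{1-k}$ for large $h$. Without redundancy, a job receives work at rate at most $\sigma$. Its expected promising work within $DT_1$ of its arrival is thus at most $\sigma\varphi DT_1$. Since $p_1=T_1/4$, it is quick with probability at most $8\sigma\varphi D\le1/4$. Again the expected total size of quick jobs is at most $V/4$.

In both parts, the jobs that arrive after $H-DT_R$ have expected total size at most $V/4$. Every other job that is not quick costs at least $(p_c/T_c)DT_c=Dp_c$. The expected cost is therefore at least $DV/2$, which is at least $(D/8)\OPT_1$ by \eqref{eq:optlow}. Substituting the two values of $D$ proves the theorem. \qed

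\subsection{Adversarial arrival times}

\begin{theorem}\label{thm:adv}
Let $\sigma\ge1$ and $M\ge7\sigma$. If both speeds and arrival times are arbitrary, every randomized $\sigma$-speed online algorithm has competitive ratio $\Omega(M/\sigma^2)$ against $\OPT_1$. This holds for unit weights and $P=M^{O(\sigma)}$, even with unlimited redundancy and checkpoints.
\end{theorem}
\begin{proof}
Let $R=\lceil2\sigma\rceil$ and $B=\lfloor(M-1)/R\rfloor\ge2$. One machine has speed $1$, another $RB$ have speed $1/B$, and the rest have speed zero. For $c=1,\dots,R$, a type-$c$ job of size $p_c=B^c$ arrives at each nonnegative multiple of $p_c$. Put $T_0=Bp_R$. At a time $T$ uniform in $[0,2T_0]$, the arrivals end and all machines stop.

The offline policy reserves $B$ slow machines for each type and uses them cyclically for the type-$c$ jobs arriving by $T-Bp_c$. It runs those arriving in $(T-Bp_c,T-2p_c]$ immediately on the fast machine. The latter jobs run inside $(T-B^{c+1},T-B^c]$, so different types do not conflict. At most $2R$ jobs remain at time $T$.

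Let $n(t)$ be the algorithm's expected number of unfinished jobs if the stop never occurs, and let $\bar n$ be its average on $[0,2T_0]$. Then $\bar n$ is the expected number of jobs that it leaves at $T$. Choose $t\in[T_0,2T_0]$ with $n(t)\le2\bar n$.

Measure a job's progress by the furthest point that any of its copies has reached. The fast machine adds progress at total rate at most $\sigma$. The slow machines add progress at rate at most $\sigma/B$ per unfinished job, however many copies it has. At least $Rt$ units of work have arrived by time $t$, so
\[
Rt\le\sigma t+\frac\sigma B\cdot2T_0\bar n+2\bar np_R .
\]
Since $(R-\sigma)t\ge\sigma T_0$, this gives $\bar n\ge B/4$. As $H\to\infty$, the ratio of expected costs is at least $B/(8R)-o(1)=\Omega(M/\sigma^2)$. Some fixed value of $T$ then attains this ratio.
\end{proof}

\section{Conclusions and Future Directions}\label{sec:conc}

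With random arrival times and slightly faster machines, a scheduler that knows job sizes can compete with one that foresees arbitrary machine speeds. It needs only a doubly logarithmic factor more checkpoints. Against a benchmark that never transfers state, this factor is optimal for weighted flowtime when $P=M$, and giving up redundancy makes it exponentially larger.

Several questions remain. Theorem~\ref{thm:lower}(a) uses weights, and we do not know whether a constant number of checkpoints suffices for unweighted flowtime. We have not treated unknown job sizes, or adversarial arrivals on stationary machines. Our model also counts checkpoints but does not charge for launching or pausing copies, and AGE+R is specified in continuous time with large constants. A practical version would have to control these overheads as well.

\begin{thebibliography}{99}
\bibitem{xu} H. Xu, G. de Veciana, W. C. Lau, and K. Zhou. Online job scheduling with redundancy and opportunistic checkpointing: A speedup-function-based analysis. arXiv:1707.01655, 2017.
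\bibitem{mapreduce} J. Dean and S. Ghemawat. MapReduce: Simplified data processing on large clusters. In \emph{OSDI}, 2004.
\bibitem{clones} G. Ananthanarayanan, A. Ghodsi, S. Shenker, and I. Stoica. Effective straggler mitigation: Attack of the clones. In \emph{NSDI}, 2013.
\bibitem{kp} B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. \emph{J. ACM}, 47(4), 2000.
\bibitem{cgkm} J. S. Chadha, N. Garg, A. Kumar, and V. N. Muralidhara. A competitive algorithm for minimizing weighted flow time on unrelated machines with speed augmentation. In \emph{STOC}, 2009.
\bibitem{agk} S. Anand, N. Garg, and A. Kumar. Resource augmentation for weighted flow-time explained by dual fitting. In \emph{SODA}, 2012.
\bibitem{selfish} S. Im, J. Kulkarni, K. Munagala, and K. Pruhs. SelfishMigrate: A scalable algorithm for non-clairvoyantly scheduling heterogeneous processors. In \emph{FOCS}, 2014.
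\bibitem{laps} J. Edmonds and K. Pruhs. Scalably scheduling processes with arbitrary speedup curves. In \emph{SODA}, 2009.
\bibitem{lmr} A. Lindermayr, N. Megow, and M. Rapp. Speed-oblivious online scheduling: Knowing (precise) speeds is not necessary. arXiv:2302.00985, 2023.
\bibitem{universal} L. Epstein, A. Levin, A. Marchetti-Spaccamela, N. Megow, J. Mestre, M. Skutella, and L. Stougie. Universal sequencing on an unreliable machine. \emph{SIAM J. Comput.}, 41(3), 2012.
\bibitem{bil} M. Blue, S. Im, and A. Lindermayr. Learning-augmented online scheduling with parsimonious preemption. arXiv:2605.23255, 2026.
\bibitem{gardner} K. Gardner, M. Harchol-Balter, and A. Scheller-Wolf. A better model for job redundancy: Decoupling server slowdown and job size. In \emph{MASCOTS}, 2016.
\bibitem{gao} C. Gao, S. Iravani, and O. Perry. Stability of fork-join systems with redundancy and heterogeneous servers. arXiv:2609.09237, 2026.
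\bibitem{aafl} B. Awerbuch, Y. Azar, A. Fiat, and T. Leighton. Making commitments in the face of uncertainty: How to pick a winner almost every time. In \emph{STOC}, 1996.
\bibitem{hw} M. Herbster and M. K. Warmuth. Tracking the best expert. \emph{Machine Learning}, 32(2), 1998.
\bibitem{neely} M. J. Neely. Universal scheduling for networks with arbitrary traffic, channels, and mobility. arXiv:1001.0960, 2010.
\bibitem{hgh} J. Huang, L. Golubchik, and L. Huang. Queue scheduling with adversarial bandit learning. arXiv:2303.01745, 2023.
\bibitem{andrews} M. Andrews, K. Kumaran, K. Ramanan, A. Stolyar, R. Vijayakumar, and P. Whiting. Scheduling in a queuing system with asynchronously varying service rates. \emph{Probab. Eng. Inform. Sci.}, 18(2), 2004.
\bibitem{bb} F. Baccelli and P. Br\'emaud. \emph{Elements of Queueing Theory}. Springer, second edition, 2003.
\bibitem{lp} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
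\end{thebibliography}

\appendices
\section{Proof of Lemma~\ref{lem:queue}}
\begin{proof}
Consider a queue served at rate $1+\epsilon$. Source $j$ brings work $q_j$ at the times $-X_j+kT_j$, for $k\in\mathbb Z$. The workload at time $\tau$ is
\[
Q(\tau)=\sup_{\psi\ge0}\big(\text{work arriving in }[\tau-\psi,\tau]\;-\;(1+\epsilon)\psi\big).
\]
The phases are independent and uniform, so $Q$ is stationary. It is bounded by $\sum_jq_j$ because $\sum_jq_j/T_j\le1$. The supremum in the lemma is at most $Q(0)$.

Let $Q_j$ be the mean workload just before an arrival from source $j$. Almost surely, no two sources arrive simultaneously. Between arrivals, $Q^2$ has derivative $-2(1+\epsilon)Q$. An arrival from source $j$ raises it by $2q_jQ+q_j^2$. Since $\E[Q(1)^2]=\E[Q(0)^2]$,
\[
2(1+\epsilon)\E[Q(0)]=\sum_j\frac{2q_jQ_j+q_j^2}{T_j}.
\]
Just before an arrival from source $j$, that source has made $\lfloor\psi/T_j\rfloor$ arrivals in the preceding $\psi$ units of time. No phase gives fewer in a closed interval of length $\psi$. The other sources, being independent of source $j$, have their stationary law. Hence $Q_j\le\E[Q(0)]$. Substituting this and using $\sum_jq_j/T_j\le1$ gives
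\[
2\epsilon\,\E[Q(0)]\le\sum_jq_j^2/T_j .\qedhere
\]
\end{proof}

\end{document}
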